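# Nearly Shortest Codes for Support Vector Labels on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender and a receiver share $m$ patterns of norm at most $R$. The sender has a hyperplane through the origin and wants to transmit the labels it assigns to the patterns outside a margin $\rho$. Let $L^*(\rho)$ be the number of bits needed, in the worst case over hyperplanes, by the best code for these particular patterns. We construct one randomized polynomial time code whose length on every data set is, with high probability, $O\big((\log\ell)^4(L^*(\rho/C_0)+\ell)\big)$. Here $\ell=\log(4mR/\rho)$ and $C_0$ is an absolute constant. Codes based on covering numbers or on lists of support vectors can lose a factor of order $\log m$. We also show that $L^*$ itself cannot be approximated in polynomial time within $(\log m)^{1-\varepsilon}$, unless NP has quasi-polynomial time algorithms. The best compression coefficient can thus be nearly attained, although it is hard to compute.

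**Keywords:** Support vector machine, compression coefficient, minimum description length, hyperplane arrangement

## 1. Introduction

A classifier that gives a short description of the training labels can be expected to generalize. Von Luxburg, Bousquet and Schölkopf (2004) turned this principle into a model selection method for support vector machines (SVMs). They gave five codes for transmitting the labels to a receiver who knows the patterns. The codes exploit the margin, the spectrum of the kernel matrix, the support vectors and low-dimensional projections. The length of such a code divided by the sample size is its *compression coefficient*. We ask how far this program can be taken. Is there one efficient code that exploits all the structure a data set has?

To make the question precise, fix patterns $x_1,\dots,x_m$ in a Hilbert space. A *codebook for margin $\rho$* is a set of sign vectors in $\{\pm1\}^m$ with the following property. For every $w$ with $\|w\|\le1$, some codeword agrees with $\operatorname{sign}\langle w,x_i\rangle$ at all $i$ with $|\langle w,x_i\rangle|\ge\rho$. We put
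$$L^*(\rho):=\log(\text{smallest size of a codebook for margin }\rho).$$
The codewords need not come from hyperplanes, and finding them may take unlimited time.

Earlier work bounds $L^*$ in three ways.

- One can cover the real-valued outputs $(\langle w,x_i\rangle)_i$ in the maximum norm (Williamson et al., 2001; T. Zhang, 2002).
- One can list a few decisive patterns, as in sample compression (Floyd and Warmuth, 1995).
- One can use the size $d_\rho$ of the largest set of patterns shattered with margin $\rho$. A codebook is a disambiguation of a partial concept class, and Alon et al. (2021) show $d_\rho\le L^*(\rho)=O(d_\rho\log^2m)$. Already for thresholds on a line, $d_\rho$ and $L^*$ differ by a factor of order $\log m$.

The first two methods can also lose a factor of order $\log m$. Take $k$ orthogonal vectors of norm $k$, repeat each $k$ times, and let $\rho=1$. Then $L^*\le k$ at every margin. Covering the outputs costs order $k\log k$ bits, by a volume comparison, and so does listing $k$ support vectors. This example is easy to repair, but we know of no earlier efficient code that avoids such a loss on all data sets.

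There are sharp worst-case risk bounds in terms of $R/\rho$ (Larsen and Schalburg, 2025; Hanneke and Kontorovich, 2026), but they do not adapt further to the patterns. Closest in spirit to our question is the work of L. Zhang (2013) on regression. His polynomial time estimator is within a logarithmic factor of the optimum for every design.

Our main result has a doubly logarithmic loss. Running times count operations on real numbers, including roots and rounding.

**Theorem 1** *There are absolute constants $C,C_0$ and a prefix code, using shared random numbers, with the following properties. Let sender and receiver know patterns $x_1,\dots,x_m$ of norm at most $R$ and a margin $0<\rho\le R$. Put $\ell=\log(4mR/\rho)$. For every $w$ with $\|w\|\le1$ given to the sender, the receiver reconstructs a vector $\hat w$ such that*
$$|\langle \hat w-w,x_i\rangle|\le\tfrac12|\langle w,x_i\rangle|\qquad\text{whenever }|\langle w,x_i\rangle|\ge\rho. \tag{1}$$
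*With probability at least $1-2^{-m}$ the message has at most*
$$C(\log\ell)^4\,\big(L^*(\rho/C_0)+\ell\big)$$
*bits. Encoding and decoding take time polynomial in $m$ and $\ell$.*

If $R/\rho$ is polynomial in $m$, the factor is $O((\log\log m)^4)$. Nothing is assumed about the kernel, the dimension or the distribution of the patterns.

One might expect such a code to rest on a formula for $L^*$. Under a standard complexity assumption, no efficiently computable formula exists.

**Theorem 2** *Fix $\varepsilon>0$ and $C\ge1$. Suppose that a polynomial time algorithm, given a rational kernel matrix and a margin $\rho$, always outputs a number between $L^*(\rho)$ and $(\log m)^{1-\varepsilon}(L^*(\rho/C)+\ell)$. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$. This holds even if the inputs are restricted to those with $R/\rho$ polynomial in $m$.*

Section 2 constructs the code. Its main ingredient is a lower bound (Proposition 4): if the patterns contain many distinct and robustly independent subsets, then every codebook is large. The code follows from the contrapositive. Section 3 proves Theorem 2.

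We close with some notation. We work in the span of the patterns, which both parties identify with $\mathbb R^d$, $d\le m$, by factoring the kernel matrix. Logarithms have base 2. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. We have not tried to make them small.

## 2. A Nearly Optimal Code for SVMs

We first check that $L^*$ is also the right benchmark for randomized codes. Suppose a prefix code with shared random numbers has expected length at most $L'$ for every $w$. Give each sign vector the expected sum of $2^{-\text{length}}$ over the messages that decode to it. By Kraft's inequality the total weight is at most 1. By Jensen's inequality the sign vectors acceptable for any given $w$ have weight at least $2^{-L'}$. There are at most $3^m$ partial labelings, so $\lceil 2m2^{L'}\rceil$ independent draws form a codebook with positive probability. Hence $L'\ge L^*-\log(3m)$.

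Our code has two parts. The first transmits an ellipsoid around $w$ that is thin in the directions of the patterns close to the hyperplane. The second locates $w$ inside this ellipsoid. Listing patterns is cheap if there are few to choose from. Sending digits is cheap if there are few dimensions. We will show that the patterns split into groups to which one of these remarks applies, unless $L^*$ is large.

For this purpose consider vectors $f_y=(u_y,b_y)\in\mathbb R^d\times\mathbb R$ of norm at most 1, indexed by a finite set $Y$. They represent affine hyperplanes with normals $u_y$ and offsets $b_y$. A sequence of indices is a *$\theta$-chain* if each of its normals has distance at least $\theta$ from the span of the preceding ones. It is *$\beta$-independent* if $\|\sum c_yu_y\|\ge\beta\|c\|$ for all coefficient vectors $c$.

**Proposition 3 (Independent subsets of chains)** *A $\theta$-chain of length $q$ contains a $\theta^2/5$-independent subsequence of length $\lfloor q/8\rfloor$.*

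**Proof** The Gram matrix $\Gamma$ of the normals has determinant at least $\theta^{2q}$ and trace at most $q$. Any $j$ of its eigenvalues have product at most $(q/j)^j\le e^{q/e}$. If half of the eigenvalues were below $\theta^4/3$, the determinant would be at most $e^{q/e}(\theta^4/3)^{q/2}<\theta^{2q}$. Hence $\Gamma\succeq(\theta^4/3)P$ for an orthogonal projection $P$ of rank $r\ge q/2$.

We apply the restricted invertibility theorem of Bourgain and Tzafriri (1987) in the form of Spielman and Srivastava (2012). It gives a principal submatrix of $P$ of size $\lfloor r/4\rfloor$ whose eigenvalues are at least $r/(4q)\ge1/8$. ■

**Proposition 4 (Many chains force a large codebook)** *There are absolute constants $\theta_0>0$ and $C$ with the following property. Let $\theta\le\theta_0$, and let $L\ge\log(1/\theta)$ be an integer. Assume:*

*(i) $\operatorname{dist}(f_x,\mathbb Rf_y)\ge\theta$ for all distinct $x,y\in Y$.*

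*(ii) There is a set of at most $2^L$ codewords in $\{\pm1\}^Y$ such that, for every $z$ in $Z:=\{(z',t):\|z'\|\le\sqrt L,\ |t|\le1\}$, one of them agrees with $\operatorname{sign}\langle z,f_y\rangle$ wherever $|\langle z,f_y\rangle|\ge\theta^{112}$.*

*If $Y$ contains $D$ disjoint $\theta$-chains of length $s$, where $1\le D\le1/\theta$, then $s\log(2D)\le CL$.*

The idea is to choose many of the hyperplanes at random and take a point $z$ on all of them. The codewords of two small perturbations of $z$ reveal which hyperplanes pass near $z$. If these are few, the codewords carry much information about our choice. The difficulty is that further hyperplanes may be forced to pass near $z$. No loss that depends on $s$ is allowed in the precision, because $s$ may be much larger than any power of $1/\theta$.

**Proof** We use throughout that $\theta_0$ is small.

*Step 1: Preparation.* Every $\theta^3$-chain is shorter than $8(L+1)$. Otherwise Proposition 3 gives $L+1$ indices that are $\theta^6/5$-independent. Every choice of values $\pm\theta^6/10$ on them is then realized by some $(z',0)\in Z$, which contradicts (ii). In particular $s<16L$. Since also $\log D\le L$, we may assume that $s$ and $D$ exceed any given absolute constant.

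Keep from each of the $D$ chains a $\theta^2/5$-independent set of size $s'=\lfloor s/8\rfloor$, and discard all other indices. Now $n:=|Y|=s'D$. Suppose $j$ normals from one of these sets lie within $\theta^2/10$ of a subspace $V$. Their squared distances to $V$ sum to at least $(j-\dim V)\theta^4/25$ and to at most $j\theta^4/100$. Therefore $j\le\frac43\dim V$.

Let $E$ be the span of a maximal $\theta^3$-chain, so that $\dim E<16L$. Replace each $u_y$ by its projection on $E$, which moves it by less than $\theta^3$. From now on we work in $E\times\mathbb R$, where (ii) still holds. All $f_y$ had norm at least $\theta$, so (i) still holds with $\theta/2$. Moreover, for every subspace $V$,
$$|\{y:\operatorname{dist}(u_y,V)\le\theta^3\}|\le\tfrac43D\dim V. \tag{2}$$

Put $q=\lfloor s'/4\rfloor$, $N=\lfloor q/24\rfloor$ and $\beta=\theta^7$. Then $s/1000\le N\le L$ and $n\ge ND$. From now on "independent", said of indices, means $\beta$-independent. By (2), a uniformly random element of $Y^q$ is a $\theta^3$-chain with probability at least $(2/3)^q$. Proposition 3 and a union bound over subsequences show that a fraction at least $3^{-q}\ge2^{-40N}$ of the tuples in $Y^{3N}$ is independent.

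*Step 2: Seminorms.* Let $J$ be independent and $I\subseteq J$. For $f=(u,b)$ let $\sum_{j\in J}c_j(f)u_j$ be the orthogonal projection of $u$ on the span of the normals in $J$. Define
$$\Pi_If=f-\sum_{j\in I}c_j(f)f_j,\qquad \|f\|_{I,J}^2=\|\Pi_If\|^2+\|\Pi_Jf\|^2,$$
and let $|f|_J$ be the distance of $u$ from that span. We need three facts:
$$|f|_J\le\|f\|_{I,J},\qquad \|f\|\le2\|f\|_{I,J}+\|f\|_{J\setminus I,J}, \tag{3}$$
$$\|f\|_{I,J}=\|f-c_x(f)f_x\|_{I-x,J-x}\quad\text{for }x\in I, \tag{4}$$
$$\sum_{x\in I}\|f_x\|^2_{I-x,J-x}\le2|J|\beta^{-4}. \tag{5}$$

The first inequality of (3) is immediate, and the second follows from $f=\Pi_If+\Pi_{J\setminus I}f-\Pi_Jf$. Identity (4) holds because the coefficients of $f-c_x(f)f_x$ with respect to $J-x$ are the remaining $c_j(f)$.

For (5), let $\Gamma$ be the Gram matrix of the normals in $J$. The two vectors in the definition of $\|f_x\|_{I-x,J-x}$ are
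$$\sum_{j\in I}(\Gamma^{-1})_{xj}f_j\big/(\Gamma^{-1})_{xx}\qquad\text{and}\qquad\sum_{j\in J}(\Gamma^{-1})_{xj}f_j\big/(\Gamma^{-1})_{xx}.$$
We have $(\Gamma^{-1})_{xx}\ge1$, $\|\Gamma^{-1}\|\le\beta^{-2}$ and $\sum_j\|f_j\|^2\le|J|$, and (5) follows.

Put $h=n/(ND^{1/3})$. Call $x\in I$ *light* for $(I,J)$ if at most $h$ indices $y$ satisfy
$$\|f_y\|_{I,J}\le\beta^{10}\quad\text{and}\quad|c_x(f_y)|\ge\beta^2. \tag{6}$$
Otherwise call $x$ *heavy*.

*Step 3: Few indices are heavy on both sides.* Fix an independent set $J_0$, split into sets $I_1,I_2$ of size $N$. Write $\|\cdot\|_0=|\cdot|_{J_0}$ and $\|\cdot\|_i=\|\cdot\|_{I_i,J_0}$ for $i=1,2$. On the indices with $\|f_y\|_0>0$ put $\hat f_y=f_y/\|f_y\|_0$, and define the pseudometrics
$$d_i(x,y)=\min_\pm\|\hat f_x\pm\hat f_y\|_i,\qquad i=0,1,2.$$
By (3), $d_0\le d_1$ and $d_0\le d_2$. Call $x$ *bad* if all of the following hold:

- $J_0+x$ is independent, and $x$ is heavy for both $(I_1+x,J_0+x)$ and $(I_2+x,J_0+x)$;
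- $\|f_x\|_i\le\beta^{-3}$ for $i=1,2$;
- the $d_0$-ball of radius $\beta/3$ around $x$ has at most $10n/N$ elements.

We claim that at most $10n/D^{1/3}$ indices are bad.

Let $x$ be bad, and let $y$ satisfy (6) for $(I_i+x,J_0+x)$. By (4) and $\|f_x\|_0\ge\beta$, some multiple $g$ of $f_y$ satisfies $\|g-\hat f_x\|_i\le\beta^7$. Then $\big|\|g\|_0-1\big|\le\beta^7$. As $\|\hat f_x\|_i\le\beta^{-4}$, normalizing $g$ gives $d_i(x,y)\le4\beta^3\le\delta:=\beta^2$. So for $i=1,2$ the $d_i$-ball of radius $\delta$ around a bad index has more than $h$ elements.

Choose a maximal set of bad indices with pairwise $d_1$-distances above $2\delta$, and call them centers. There are at most $n/h=ND^{1/3}$ centers, and every bad index is within $d_1$-distance $2\delta$ of one.

Fix a center $x$, and let $x',x''$ be bad indices within this distance of $x$. Suppose their $d_2$-balls of radius $\delta$ meet. Then $d_1(x',x'')\le4\delta$ and $d_2(x',x'')\le2\delta$. Both distances are attained with the same sign, since otherwise $2=\|2\hat f_{x'}\|_0\le6\delta$. Now (3) gives $\operatorname{dist}(f_{x'},\mathbb Rf_{x''})\le10\delta<\theta/2$, so $x'=x''$.

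These $d_2$-balls are therefore disjoint. They lie in the $d_0$-ball of radius $3\delta\le\beta/3$ around $x$, so there are at most $10n/(Nh)=10D^{1/3}$ of them. Altogether there are at most $10ND^{2/3}\le10n/D^{1/3}$ bad indices, as claimed.

*Step 4: Many tuples have many light members.* Draw $(I_1,I_2,I_3)$ uniformly from the independent tuples in $Y^N\times Y^N\times Y^N$. Let $x$ be the first entry of $I_3$. By Steps 1 and 3, the probability that at least $N/4$ entries of $I_3$ are bad is at most
$$2^{40N}2^N(10D^{-1/3})^{N/4}\le0.05.$$
The entries are exchangeable, so $x$ is bad with probability at most $0.3$.

By (5), exchangeability and Markov's inequality, the second condition in the definition of a bad index fails with probability at most $8\beta^2\le0.1$. Distinct entries of $I_3$ have $d_0$-distance at least $\beta$. Their balls of radius $\beta/3$ are thus disjoint, and the third condition fails with probability at most $0.1$. Hence $x$ is heavy on both sides with probability at most $1/2$.

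Put $I=I_1+x$ and $J=I_1\cup I_2\cup\{x\}$. By symmetry, each member of $I$ is light for $(I,J)$ with probability at least $1/4$. So with probability at least $1/8$, at least $N/8$ members of $I$ are light. Call such tuples *good*. They form a fraction at least $2^{-40N}/8$ of $Y^{3N}$.

*Step 5: Two codewords locate many members of a good tuple.* Fix a good tuple. Let $S$ contain each light member of $I$ with probability $1/2$, by separate coin tosses. Let $g,g',g''$ be standard Gaussian vectors in $E\times\mathbb R$, and let $\gamma_j$ be standard Gaussian numbers, all drawn separately. Define $z$ by
$$\langle z,f\rangle=\langle g,\Pi_If\rangle+\langle g',\Pi_Jf\rangle+\sum_{j\in J\setminus S}\gamma_jc_j(f),$$
and put $z_\pm=z\pm\beta^{12}g''$. For $x\in S$ we have $\langle z,f_x\rangle=0$.

The vector $z-g-g'$ has last coordinate zero. It is a combination of the basis dual to $(u_j)_{j\in J}$, with coefficients of variance at most 3. Its expected squared norm is therefore at most $3|J|\beta^{-2}$. Since $\dim E$ and $|J|$ are $O(L)$, both vectors $\beta^2z_\pm$ lie in $Z$ with probability at least $0.99$. Their codewords then give the correct sign wherever $|\langle z_\pm,f_y\rangle|\ge\beta^{14}$, because $\theta^{112}=\beta^{16}$.

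Call $y$ *exceptional* if $\|f_y\|_{I,J}\le\beta^{10}$ and one of the following holds:

- $|c_x(f_y)|\ge\beta^2$ for some light $x$. There are at most $(N+1)h\le2n/D^{1/3}$ such indices.
- $\|c(f_y)\|\le\beta$. Let $V$ be spanned by the left singular vectors of the matrix $(u_j)_{j\in J}$ with singular value above $\beta^{-1/2}$. Then $\dim V\le\beta|J|$, and $u_y$ is within $\beta^{10}+\beta^{1/2}\le\theta^3$ of $V$. By (2) there are at most $4\beta n$ such indices.

Let $y$ not be exceptional, and write $c=c(f_y)$. Given $S$, the variable $\langle z,f_y\rangle$ is Gaussian with variance $\|f_y\|_{I,J}^2+\sum_{j\notin S}c_j^2$. If the first term is at most $\beta^{20}$, then $\|c\|>\beta$ and all coefficients of light members are below $\beta^2$ in absolute value. By Chebyshev's inequality, the second term is then at least $\|c\|^2/4$ except with probability $4\beta^2$. In both cases
$$\mathbb P\big(|\langle z,f_y\rangle|\le2\beta^{11}\big)\le3\beta .$$
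Also $|\langle g'',f_y\rangle|\le1/\beta$ except with probability $\beta^2$. So, except with probability $4\beta$, the values $\langle z_\pm,f_y\rangle$ have the same sign and absolute value at least $\beta^{11}$.

For $x\in S$ the two values have opposite signs. Their absolute value is at least $\beta^{14}$ except with probability $\beta$, since $\|f_x\|\ge\beta$. Finally, $|S|\ge N/20$ with probability at least $0.99$.

By Markov's inequality there is an outcome for which the two codewords differ on at least $N/40$ members of the tuple, and on at most
$$2n/D^{1/3}+404\beta n\le3n/D^{1/3}$$
indices in all.

*Step 6: Counting.* There are at most $4^L$ pairs of codewords. For a fixed set of at most $3n/D^{1/3}$ indices, the fraction of tuples with at least $N/40$ entries in it is at most $2^{3N}(3D^{-1/3})^{N/40}$. Therefore
$$2^{-40N}/8\le4^L\,2^{3N}(3D^{-1/3})^{N/40}.$$
This gives $N\log D=O(L+N)=O(L)$, and the proposition follows. ■

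We now turn to the code. Rescale the patterns so that $\rho=C_0$, where $C_0$ is fixed below. The benchmark is then $L^*(1)$. Increasing $\ell$ by at most an absolute constant, we may assume that $\ell$ is a sufficiently large integer and that $mR\le2^\ell$. Put $\Lambda=\log\ell$. For the moment, both parties know an integer
$$L\ge\max\{L^*(1),\ell\}. \tag{7}$$

They maintain a vector $v$ and a positive definite matrix $M$, which describe an ellipsoid. Write
$$\sigma(a)=\sqrt{a^\top M^{-1}a},\qquad \Phi=(w-v)^\top M(w-v).$$
An *observation* is a pair $(a,t)$ with $|\langle w,a\rangle-t|\le1$. It is processed by recursive least squares, as in the second-order perceptron of Cesa-Bianchi et al. (2005):
$$M'=M+aa^\top,\qquad v'=v+(t-\langle v,a\rangle)M'^{-1}a.$$
This never increases $\sigma$. Completing the square gives
$$\Phi'=\Phi+(\langle w,a\rangle-t)^2-\frac{(\langle v,a\rangle-t)^2}{1+\sigma(a)^2}. \tag{8}$$

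A few observations suffice for a set of vectors that is close to a small subspace. The following is a regularized form of the local search for volumetric spanners (Bhaskara et al., 2023).

**Proposition 5 (Spanners)** *Let $\mathcal A$ be a finite family of vectors $a$ such that all $M^{-1/2}a$ lie within $1/4$ of one subspace of dimension $s\ge1$. Then there is a subfamily $S$ of at most $16s$ vectors such that, after $\sum_{a\in S}aa^\top$ is added to $M$, every $a\in\mathcal A$ has $\sigma(a)\le1$. It is found with $O(s\log(2+\max_a\sigma(a)))$ exchanges.*

**Proof** We may assume $M=\mathrm{Id}$. Members of $S$ always end with $\sigma\le1$, so we may assume $|\mathcal A|>16s$. Start with any $S$ of size $16s$. If some $a$ still has $\sigma(a)>1$, add it to $S$. This more than doubles the determinant of $B=\mathrm{Id}+\sum_{S}aa^\top$.

We bound $\mathrm{Id}-B^{-1}$ by $\mathrm{Id}$ on the subspace and by $B-\mathrm{Id}$ on its complement. This gives
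$$\sum_{a\in S}a^\top B^{-1}a=\operatorname{tr}(\mathrm{Id}-B^{-1})\le s+\frac{16s+1}{16}.$$
So some member has $a^\top B^{-1}a\le1/8$, and removing it multiplies the determinant by at least $7/8$. Each exchange gains a factor $7/4$, while the determinant stays between 1 and $(1+\max\|a\|^2)^{16s}$. ■

We call $S$ a *spanner* of $\mathcal A$.

**Code 1** *Start with $M=L\ell\cdot\mathrm{Id}$, $v=0$ and $T=R$. While $T>\ell^{672}$, put $\theta=T^{-1/112}$ and $\tau=12\ell\theta T$, and perform the following round.*

1. *Corrections. Consider the vectors $a=(x_i-cx_j)/r$ with $c\in\theta\mathbb Z\cap[-1,1]$ and $r\in\{\tau,T\}$. While one of them has $\sigma(a)\le1$ and $|\langle w-v,a\rangle|>\ell$, the sender transmits it, together with the integer $t$ nearest to $\langle w,a\rangle$. Both parties process $(a,t)$.*

2. *Representatives. A pattern $x$ is active if $\tau<\sigma(x)\le T$ and $|\langle v,x\rangle|\le2\ell T$. Put*
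$$f_x=(M^{-1/2}x,\langle v,x\rangle)/(3\ell T).$$
*Go through the active patterns by decreasing $\|f_x\|$. Make $x$ a representative unless $\|f_x-cf_{x'}\|\le2\theta$ for an earlier representative $x'$ and some $c\in\theta\mathbb Z\cap[-1,1]$.*

3. *Layers. Repeatedly remove a maximal $\theta$-chain from the representatives. This gives layers $1,2,\dots$. Put $D_i=2^{2^i-1}$, and let $p$ be the largest index with $D_p\le1/\theta$. For $0\le i<p$, group $i$ consists of the layers $D_i,\dots,D_{i+1}-1$. Group $p$ consists of the remaining layers. For a nonempty group $i$, let $s_i$ be the length of the shortest of the first $D_i$ layers.*

4. *Lists. For a representative $x$, let $\tau_x$ be the smallest number $2^j\tau$, $j\ge0$, that is at least $|\langle w,x\rangle|$. For each nonempty group $i<p$, the sender computes a spanner of the vectors $x/\tau_x$ of size at most $16s_i$. He transmits it as a subset of the group, with the exponents $j$. Its members give the observations $(x/\tau_x,0)$.*

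5. *Digits. If group $p$ is nonempty, both parties compute a spanner of its vectors $x/\tau$ of size at most $16s_p$. For each member $a$, the sender transmits the integer $t$ nearest to $\langle w,a\rangle$.*

*Both parties then process the observations from steps 4 and 5 and replace $T$ by $6\ell\tau$.*

Steps 2 and 3 need no communication. The spanners exist for the following reason. By maximality, the normals in group $i$ lie within $\theta$ of the span of each of the first $D_i$ layers. Since $3\ell T\theta/\tau=1/4$, Proposition 5 applies with $s=s_i$. A Cholesky factor can replace the matrix square root in all computations.

**Proposition 6 (The transmitted ellipsoid)** *Under (7), Code 1 uses $O(L\Lambda^2)$ bits. At its end $\Phi\le2L\ell$, and every pattern satisfies $\sigma(x)\le\max\{\ell^{672},4|\langle w,x\rangle|\}$.*

**Proof** A round replaces $T$ by $72\ell^2\theta T\le T^{1-1/224}$. So there are $O(\Lambda)$ rounds. We first show that every round preserves the property
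$$\sigma(x)\le\max\{T,4|\langle w,x\rangle|\}\quad\text{for all patterns }x, \tag{9}$$
which holds at the start.

Suppose that after step 1 a pattern $x$ violates (9) for the new value $6\ell\tau$. By the old property, $\sigma(x)\le T$ and $|\langle w,x\rangle|\le T/4$. No correction is pending for $x/T$, so $|\langle v,x\rangle|\le2\ell T$. Thus $x$ is active.

Write $x=cx'+e$, where $x'$ is a representative, $|c|\le1$, and both $\sigma(e)$ and $|\langle v,e\rangle|$ are at most $\tau/2$. If $x$ is itself a representative, take $e=0$. No correction is pending for $e/\tau$, so $|\langle w,e\rangle|\le(\ell+\frac12)\tau$. After the round, $\sigma(x')\le\tau+2|\langle w,x'\rangle|$. Therefore
$$\sigma(x)\le\tfrac32\tau+2|\langle w,x\rangle|+2|\langle w,e\rangle|\le3\ell\tau+2|\langle w,x\rangle|.$$
This proves (9) for the new $T$.

Next consider a round in which $\Phi\le2L\ell$ after step 1. Since $M\succeq L\ell\cdot\mathrm{Id}$, we have $\|v\|\le3$. We verify the assumptions of Proposition 4 for the representatives.

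If $x$ comes after $x'$, the multiple of $f_{x'}$ nearest to $f_x$ has a coefficient in $[-1,1]$. Step 2 then gives $\operatorname{dist}(f_x,\mathbb Rf_{x'})\ge\theta$. The distance with the roles exchanged is no smaller, because $\|f_{x'}\|\ge\|f_x\|$. This is (i).

For $z=(z',t)\in Z$, the vector $(M^{-1/2}z'+tv)/4$ has norm at most 1. Its codeword in an optimal codebook for margin 1 has the sign of $\langle z,f_x\rangle$ wherever $|\langle z,f_x\rangle|\ge4/(3\ell T)$. This threshold is below $\theta^{112}$, so (ii) holds.

Proposition 4 now shows that every layer has $O(L)$ members and that
$$s_i\le CL/2^i.$$
So steps 4 and 5 make $O(L)$ observations. By (8), each raises $\Phi$ by at most 1, while each correction lowers $\Phi$ by at least $\ell^2/4$. Initially $\Phi\le L\ell$. By induction over the rounds, $\Phi\le L\ell+O(L\Lambda)\le2L\ell$ throughout. There are thus at most $8L/\ell$ corrections in all, and each takes $O(\ell)$ bits.

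Group $i<p$ has at most $CL\,2^{2^{i+1}}$ members. A subset of size $O(L/2^i)$ is therefore specified by $O\big((L/2^i)(2^{i+1}+i+1)\big)=O(L)$ bits. There are $O(\Lambda)$ groups, and the exponents take $O(L\Lambda)$ bits together.

In step 5, active patterns have $|\langle w,x\rangle|\le3\ell T$, so each integer takes $O(\log(1/\theta))$ bits. Since $2^p\ge\frac12\log(1/\theta)$, this step takes $O(L)$ bits. Summing over the rounds gives $O(L\Lambda^2)$. ■

Only a power of $\ell$ in precision is now missing. To supply it we use a random subspace, whose dimension is controlled by a local Gaussian width. Milman and Szarek (2000) bounded such a width by the metric entropy, with a loss of $(\log(r/\epsilon))^3$ in the notation below. We need a form in which the radius $r$ enters only through $r^2/H$. The proof uses Maurey's empirical method (Pisier, 1981).

**Proposition 7 (Local width of a convex hull)** *Let $A$ be the convex hull of at most $2m$ points of norm at most $r$, with $0\in A$. Suppose $A$ is covered by $2^H$ balls of radius $\epsilon$, where $H\ge\log(2m)$. Then, for a standard Gaussian vector $g$,*
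$$W:=\mathbb E\max_{\xi\in A,\ \|\xi\|\le\epsilon}\langle g,\xi\rangle\le C\epsilon\sqrt H\,\log\Big(2+\frac{r^2\log(2m)}{\epsilon^2H}\Big).$$

**Proof** Let $V$ be a random vector that takes at most $2^{3H}$ values and may depend on $g$. Bound $\langle g,V\rangle$ by $\|V\|$ times the largest absolute inner product of $g$ with a normalized value of $V$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle g,V\rangle\le C\sqrt H\,(\mathbb E\|V\|^2)^{1/2}. \tag{10}$$

Let $Q$ map each point of $A$ to the center of a ball covering it, and let $\xi(g)$ be the maximizer. Given $g$, draw vertices of $A$ independently with mean $\xi(g)$. Let $\xi_s$ be the average of the first $s$ of them, and put $\varphi(s)=\mathbb E\langle g,Q(\xi_s)\rangle$. Note that $\mathbb E\langle g,\xi_s\rangle=W$.

For $s_0=\lceil H/\log(2m)\rceil$, the vector $\xi_{s_0}-Q(\xi_{s_0})$ takes at most $2^{2H}$ values. So (10) gives $W-\varphi(s_0)\le C\epsilon\sqrt H$.

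Let $\xi'_s$ be the average of the second $s$ vertices. The vector $\frac12Q(\xi_s)+\frac12Q(\xi_s')-Q(\xi_{2s})$ has norm at most $2\epsilon$ and takes at most $2^{3H}$ values. So $\varphi(s)-\varphi(2s)\le C\epsilon\sqrt H$.

Finally, if $s\ge r^2/\epsilon^2$ then $\mathbb E\|\xi_s\|^2\le2\epsilon^2$, and so $\varphi(s)\le C\epsilon\sqrt H$. We add these inequalities while doubling $s$, starting from $s_0$. ■

The last part of the code combines a random projection with randomized rounding, a pairing also used by Alon and Klartag (2017).

**Code 2** *Run Code 1 and put $U=\sqrt{L\ell}\,M^{-1/2}$. The parties share a $q\times d$ standard Gaussian matrix $G$, where $q=\lceil CL\Lambda^3\rceil$ for a large constant $C$. Put $\Delta=1/(q\ell^{674})$. The sender searches for $\hat a\in\Delta\mathbb Z^q$ with $\|\hat a\|_1\le5$ such that*
$$\hat w=v+UG^\top\hat a$$
*satisfies (1). He transmits $\hat a$, and the receiver computes $\hat w$.*

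**Proposition 8 (Locating the hyperplane)** *Let $C_0$ be a sufficiently large absolute constant. Under (7), the sender finds $\hat a$ in polynomial time with probability at least $1/2$. Code 2 then uses $O(L\Lambda^4)$ bits.*

**Proof** For the patterns with $|\langle w,x_i\rangle|\ge C_0$ put $p_i=Ux_i/\langle w,x_i\rangle$. If there are none, take $\hat a=0$. Let $A$ be the convex hull of the $\pm p_i$, and put $|z|_A=\max_i|\langle z,p_i\rangle|$ and $z^*=U^{-1}(w-v)$. By Proposition 6,
$$\|U\|\le1,\qquad\|z^*\|\le2,\qquad\|p_i\|\le\sqrt L\,\ell^{673}.$$
Condition (1) says that $|G^\top\hat a-z^*|_A\le1/2$.

We first use the optimal codebook to cover the unit ball in the seminorm $|\cdot|_A$. The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) bounds the logarithm of its covering number at radius $r$ by $C(\mathbb E|g|_A/r)^2$. Since $\mathbb E|g|_A\le C\sqrt\ell\max_i\|p_i\|$, the ball splits into $2^{O(L)}$ cells of diameter at most $\ell^{674}$.

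Consider a cell of diameter at most $r$, where $r\ge32/C_0$, and fix a point $z_0$ in it. For each $z$ in the cell, record the codewords of the nine vectors
$$\frac{U(z-z_0)-bw}{2+r},\qquad b\in\tfrac r4\mathbb Z\cap[-r,r].$$
All of them have norm at most 1.

Suppose that the values $\langle z-z_0,p_i\rangle$ of two points of the cell differ by more than $r/2$. For $C_0\ge16$ we have $r/2\ge r/4+2(2+r)/C_0$. So some $b$ lies between the two values, at distance at least $(2+r)/C_0$ from both. The two corresponding vectors have inner products with $x_i$ of opposite signs and absolute value at least 1. Their codewords therefore differ.

The cell thus splits into $2^{9L}$ cells of diameter at most $r/2$. After $O(\Lambda)$ such steps we have $2^{O(L\Lambda)}$ cells of diameter at most $32/C_0$.

Artstein et al. (2004) proved that there are absolute constants $\alpha,C\ge1$ with the following property. If the unit ball is covered by $2^H$ balls of radius $r$ in $|\cdot|_A$, then $A$ is covered by $2^{CH}$ Euclidean balls of radius $\alpha r$. We choose $C_0=512\alpha$. Then Proposition 7 applies with $\epsilon=1/16$ and $H=CL\Lambda$. It gives $W/\epsilon=O(\sqrt{L\Lambda^3})$, which is at most $\sqrt q/4$ by the choice of $q$.

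For a subset $S$ of the unit sphere, Gordon (1988) showed
$$\mathbb E\min_{\xi\in S}\|G\xi\|\ge\sqrt{q-1}-\mathbb E\max_{\xi\in S}\langle g,\xi\rangle.$$
We apply this to the points of $A$ of norm $\epsilon$, rescaled to the unit sphere. By Gaussian concentration and homogeneity, with probability at least $0.9$,
$$\|\xi\|\le\epsilon+2\|G\xi\|/\sqrt q\qquad\text{for all }\xi\in A.$$
The minimax theorem then gives
$$\min_{\|a\|\le4/\sqrt q}|z^*-G^\top a|_A=\max_{\xi\in A}\Big(\langle z^*,\xi\rangle-\frac4{\sqrt q}\|G\xi\|\Big)\le\frac18 .$$
With probability at least $0.9$ we also have $\|Gp_i\|\le2\sqrt q\|p_i\|$ for all $i$. Projected subgradient descent then finds, in polynomially many steps, a vector $a$ with $\|a\|\le4/\sqrt q$ and $|z^*-G^\top a|_A\le1/4$.

Round each coordinate of $a$ independently and without bias to a neighboring multiple of $\Delta$. The result satisfies $\|\hat a\|_1\le5$. We have $\Delta\|Gp_i\|\le2/\ell$. By Hoeffding's inequality, $|G^\top(\hat a-a)|_A\le1/4$ except with probability $2me^{-\ell^2/32}\le0.1$. This proves (1).

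The integer vector $\hat a/\Delta$ has $q$ entries of average absolute value at most $5\ell^{674}$. A self-delimiting code for it takes $O(q\Lambda)=O(L\Lambda^4)$ bits. ■

**Proof of Theorem 1** It remains to remove the assumption that $L$ is known. The sender runs Code 2 for $L=\ell,2\ell,4\ell,\dots$ up to $2(m+\ell)$. For each value he makes $m$ attempts with fresh random numbers and checks (1). He transmits the shortest successful message, preceded by $L$ and the number of the attempt. This header takes $O(\ell)$ bits.

Since $L^*\le m$, some tested value satisfies both (7) and $L\le2(L^*(1)+\ell)$. For this value all attempts fail with probability at most $2^{-m}$. If there is no successful attempt at all, the sender transmits the coordinates of $w$ rounded to multiples of $\rho/(mR)$, which also gives (1).

Every run takes polynomial time even if (7) fails. Each round makes at most $m$ observations besides the corrections, so (8) bounds the number of corrections. The subgradient descent is stopped after the number of steps needed under (7). ■

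For a soft margin SVM, let $r$ be the number of training examples with $y_i\langle w,x_i\rangle<\rho$. By (1), $\hat w$ misclassifies at most $r$ examples, and the sender can append their positions. With probability at least $1-2^{-m}$, the resulting compression coefficient is at most
$$\frac1m\Big(C(\log\ell)^4\big(L^*(\rho/C_0)+\ell\big)+\log\sum_{j\le r}\binom mj\Big).$$
Our optimality statement concerns the first term.

The code also fits the transductive bound of Blum and Langford (2003). Draw $m$ training and $m$ test examples iid, give all $2m$ patterns to the receiver in random order, and fix $\rho$ in advance. With probability at least $1-\eta$ the following holds. If $w$ separates the training examples with margin $\rho$, then $\hat w$ makes at most $\text{length}+\log(1/\eta)$ test errors. Indeed, a fixed message with $j$ errors has all of them in the test set with probability at most $2^{-j}$, and Kraft's inequality allows a union bound.

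## 3. Computing the Optimal Coefficient

The length of our code depends on $w$. We now show that it is hard to tell from the patterns alone whether some $w$ requires a long message.

We reduce from projection games. Such a game is a biregular bipartite graph on vertex sets $\mathcal U,\mathcal V$, with a map $\pi_{uv}$ from left labels to right labels on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. Let $n$ be the size of the game, and put $\delta=2^{-(\log n)^{1-\varepsilon/2}}$, where we may assume $\varepsilon<1$.

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no polynomial time algorithm distinguishes satisfiable games from games in which every labeling satisfies at most a fraction $\delta$ of the edges. Like Dinur and Steurer (2014), we view the game as a linear operator.

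**Proof of Theorem 2** Take an orthonormal vector $e_{v,\beta}$ for each right vertex $v$ and right label $\beta$. For a left vertex $u$ and a left label $\alpha$ put
$$p_{u,\alpha}=\sqrt{|\mathcal V|}\ \operatorname*{avg}_{v\sim u}e_{v,\pi_{uv}(\alpha)}.$$
Give each left vertex $n^3$ further orthonormal vectors $e_a$, called its axes. There are $N=n^3|\mathcal U|$ axes in all. Put $T=\lceil\delta^{-1/8}\rceil$ and $\rho=1/(4T)$. The patterns are
$$x_{a,\alpha,j}=\sqrt N\,e_a-\frac jT\,p_{u,\alpha},$$
where $a$ is an axis of $u$, $\alpha$ is a left label and $1\le j\le T$. The kernel matrix is rational. For large $n$ we have $n^3\le m\le n^6$ and $R/\rho\le8m$.

Suppose a labeling $(\alpha_u),(\beta_v)$ satisfies all edges. For any integers $i_a\in\{1,\dots,T\}$, the vector
$$w=\frac1{2\sqrt N}\sum_a\frac{i_a-1/2}{T}\,e_a+\frac1{2\sqrt{|\mathcal V|}}\sum_ve_{v,\beta_v}$$
has norm at most 1. It satisfies $\langle w,x_{a,\alpha_u,j}\rangle=(i_a-\frac12-j)/(2T)$. These values lie outside the margin, and their signs determine all the $i_a$. Hence
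$$L^*(\rho)\ge N\log T\ge\tfrac18N(\log n)^{1-\varepsilon/2}.$$

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $\|w\|\le1$, and let $w_v$ be the block of coordinates of $w$ belonging to $v$. Put $h_u=\max_\alpha|\langle w,p_{u,\alpha}\rangle|$, and let $\alpha_u$ attain the maximum. Give $v$ the label $\beta$ with probability $w_{v,\beta}^2/\|w_v\|^2$, and any label if $w_v=0$. The expected fraction of satisfied edges is at most $\delta$. By the Cauchy–Schwarz inequality over a random edge, omitting terms with $w_v=0$,
$$\operatorname*{avg}_uh_u\le\Big(|\mathcal V|\operatorname*{avg}_v\|w_v\|^2\Big)^{1/2}\Big(\operatorname*{avg}_{uv}\frac{w^2_{v,\pi_{uv}(\alpha_u)}}{\|w_v\|^2}\Big)^{1/2}\le\sqrt\delta .$$

Call an axis *special* if its vertex has $h_u\ge\delta^{1/4}$. At most $\delta^{1/4}N$ axes are special. On any other axis $a$, all patterns outside the margin $\delta^{1/4}$ have the label $\operatorname{sign}\langle w,e_a\rangle$.

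The patterns on the special axes span at most $\delta^{1/4}N+n^2$ dimensions. By Sauer's lemma, hyperplanes label them in at most $(m+1)^{\delta^{1/4}N+n^2}$ ways. A codeword is specified by marking each axis as positive, negative or special, and choosing one of these labelings. For large $n$ we have $\rho/C\ge\delta^{1/4}$, and so
$$L^*(\rho/C)+\ell\le N\log3+(\delta^{1/4}N+n^2)\log(m+1)+\ell\le3N.$$

In the second case the algorithm outputs at most $3N(6\log n)^{1-\varepsilon}$. For large $n$ this is less than its output in the first case, so it distinguishes the two kinds of games. ■

## 4. Conclusions

One efficient code is nearly as short as the best code tailored to the given patterns. It uses familiar ingredients: an ellipsoid, lists of patterns and a projection. Proposition 4 determines which patterns should be listed and which should be handled by digits. By Theorem 2, no efficiently computable function of the kernel matrix and the margin is comparably tight, unless NP has quasi-polynomial time algorithms.

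The result has limits. Optimality is measured in the worst case over hyperplanes for the given patterns, and the benchmark uses a margin smaller by a constant factor. The constants are far too large for practical use, and we make no claim about empirical model selection. We do not know whether the factor $(\log\ell)^4$ can be replaced by a constant.
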